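\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ca}{\mathcal C^\alpha}
\newcommand{\m}{\mathfrak m}
\DeclareMathOperator{\al}{al}
\DeclareMathOperator{\dist}{dist}

\title[Analytic Dependence: Reducible Laws and Heavy Tails]{Analytic Dependence for Random Matrix Products: Reducible Laws and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

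\begin{document}

\begin{abstract}
We study how the Lyapunov moment function near the origin and the projective stationary measure of an i.i.d.\ product in $GL(d,\R)$ depend on the law of the factors. For compactly supported laws with a simple top exponent, we prove local analyticity in total variation, over any compact set of matrices, with irreducibility replaced by an inequality between dimensions of invariant subspaces. If the law is also completely reducible, the criterion is sharp: analyticity holds when the summand carrying the top exponent has dimension greater than $d/2$, and otherwise the exponent is discontinuous in some direction. For strongly irreducible and proximal laws we remove compactness. The stationary measure is then analytic in total variation with no moment assumption, and the $k$-th Lyapunov moment is analytic in the total variation norm weighted by the $k$-th power of the logarithmic size of the matrix. The order of this weight is optimal.
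\end{abstract}
\maketitle

\section{Introduction}

Let $A_1,A_2,\dots$ be independent matrices in $GL(d,\R)$ with law $\mu$, and let $A^n=A_n\cdots A_1$. By the theorem of Furstenberg and Kesten \cite{FKe}, under a first moment condition the product grows at the rate
\[ \lambda_\mu=\lim_{n\to\infty}\frac1n\Ex_\mu\ln\|A^n\|. \]
Its fluctuations are described by the Lyapunov moment function $\Lambda_\mu(q)$, the exponential growth rate of $\Ex_\mu\|A^n\|^q$. The derivatives $\Lambda_\mu^{(k)}(0)$ are called the Lyapunov moments. The first two are $\lambda_\mu$ and the asymptotic variance
\[ \sigma_\mu^2=\lim_{n\to\infty}\frac1n\Ex_\mu\big[(\ln\|A^n\|-n\lambda_\mu)^2\big]. \]

The regularity of these quantities in $\mu$ depends on the perturbations allowed. Continuity of $\lambda_\mu$ was proved under irreducibility conditions by Furstenberg and Kifer \cite{FK} and Hennion \cite{He}, and for continuously varying compact supports by Avila, Eskin and Viana \cite{AEV}. Le Page \cite{LP} obtained H\"older continuity in the strongly irreducible and proximal case. On the other hand, Kifer \cite{Ki} observed that adding one new matrix with a small probability can make the exponent of a reducible law jump.

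Peres \cite{Per} proved that a simple top exponent is analytic in the positive weights of finitely many matrices; see \cite{Th} for quantitative versions. Amorim, Dur\~aes and Melo \cite{ADM} extended this to measures on a compact set $S$ with the total variation norm. They assume that the unperturbed law has a simple top exponent and is either quasi-irreducible or has support equal to $S$. Chalhoub, Goverse, Lamb and Rasmussen \cite{CGLR} then proved that $\Lambda_\mu(q)$ for small $q$, all Lyapunov moments, and the stationary measure are analytic near a strongly irreducible and proximal law on a compact set. We improve their theorem in two directions.

The first concerns irreducibility. Theorem \ref{thmA} gives their conclusions near a class of reducible laws with a simple top exponent, for perturbations that may destroy all invariant subspaces. It also contains both i.i.d.\ cases of \cite{ADM}. For completely reducible laws with a simple top exponent, among others, Corollary \ref{cor} shows that a jump of Kifer's type is the only obstruction to analyticity, and a dimension count decides whether it occurs. For a fixed law with a simple top exponent, the relevant stationary measure was constructed by Aoun and Guivarc'h \cite{AG}, and Barrientos and Malicet \cite{BM} proved a spectral gap on H\"older spaces with a weight that is singular along an invariant subspace. We need a different space, because our perturbations move that subspace.

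The second concerns compactness. Theorem \ref{thmB} shows that near a strongly irreducible and proximal law the stationary measure is analytic with no moment assumption, the exponent with a first moment, and the variance with a second moment. Here we build on the pivoting method of Gou\"ezel \cite{Go} and its matrix version by P\'eneau \cite{Pe}, who proved exponential contraction and mixing for a fixed law without moment assumptions. The two improvements cannot simply be combined: for quasi-irreducible laws, finiteness of all polynomial moments does not give analyticity (Example \ref{exheavy}).

\section{Set-up and Statement of the Main Results}

Let $d\ge2$ and $G=GL(d,\R)$. Norms of vectors are Euclidean, norms of matrices are operator norms, and $\tilde\sigma_1(g)\ge\tilde\sigma_2(g)\ge\cdots$ are the singular values of $g$. The projective space $\mathbf P$ of $\R^d$ carries the metric $\dist(x,y)=\|x\wedge y\|/(\|x\|\|y\|)$. We fix $\alpha\in(0,1]$ and write $\Ca$ for the space of $\alpha$-H\"older functions on $\mathbf P$. For $g\in G$ set
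\[ \chi_g(x)=\ln\frac{\|gx\|}{\|x\|},\qquad \ell(g)=1+\ln\max\{\|g\|,\|g^{-1}\|\}, \]
so that $|\chi_g|\le\ell(g)$.

For a closed set $S\subset G$, let $M(S)$ be the Banach space of complex Borel measures on $S$ with the total variation norm, and let $P(S)$ be the set of probability measures on $S$. \emph{Analytic} means Fr\'echet holomorphic. If $\mu\in P(G)$ integrates $\ell$, its Lyapunov exponents are $\lambda_i(\mu)=\lim\frac1n\Ex_\mu\ln\tilde\sigma_i(A^n)$, and $\lambda_\mu=\lambda_1(\mu)$. A probability measure $\nu$ on $\mathbf P$ is \emph{stationary} if $\mu*\nu=\nu$.

A subspace is \emph{invariant} if the support of $\mu$ preserves it. The law $\mu$ is \emph{completely reducible} if $\R^d$ is a direct sum of irreducible invariant subspaces. It is \emph{strongly irreducible} if its support preserves no finite union of nonzero proper subspaces. It is \emph{proximal} if some product of matrices in its support has an algebraically simple dominant eigenvalue.

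\begin{definition}
Let $\mu\in P(G)$ have compact support. We denote by $E_\mu$ the largest invariant subspace on which the top exponent is smaller than $\lambda_\mu$. We denote by $F_\mu$ the smallest invariant subspace such that the top exponent on $\R^d/F_\mu$ is smaller than $\lambda_\mu$. The zero space has exponent $-\infty$.
\end{definition}

The space $E_\mu$ comes from \cite{FK}, and $\mu$ is called \emph{quasi-irreducible} if $E_\mu=0$. For the transposed law, the pair $(E_\mu,F_\mu)$ becomes $(F_\mu^\perp,E_\mu^\perp)$.

\begin{theorem}\label{thmA}
Let $S\subset G$ be compact and let $\mu_0\in P(S)$ satisfy $\lambda_1(\mu_0)>\lambda_2(\mu_0)$. Write $E=E_{\mu_0}$ and $F=F_{\mu_0}$. Assume one of the following:
\begin{itemize}
\item[(H1)] $\dim F-\dim(E\cap F)>\min\{\dim E,\ d-\dim F\}$;
\item[(H2)] every matrix in $S$ preserves $E$, or every matrix in $S$ preserves $F$.
\end{itemize}
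Then there are open neighbourhoods $U\subset M(S)$ of $\mu_0$ and $U_q\subset\C$ of $0$, and analytic maps
\[ U_q\times U\ni(q,\mu)\mapsto\Lambda_\mu(q)\in\C,\qquad U\ni\mu\mapsto\nu_\mu\in(\Ca)^*, \]
such that for every $\mu\in U\cap P(S)$:
\begin{enumerate}
\item $\Lambda_\mu(q)=\lim\frac1n\ln\Ex_\mu\|A^n\|^q$ for real $q\in U_q$;
\item $\Lambda'_\mu(0)=\lambda_\mu$ and $\Lambda_\mu''(0)=\sigma^2_\mu$;
\item $\nu_\mu$ is the unique stationary probability measure that gives no mass to the lines in $E_\mu$.
\end{enumerate}
In particular, all Lyapunov moments $\Lambda^{(k)}_\mu(0)$ are analytic on $U$.
\end{theorem}

A quasi-irreducible law satisfies (H1), and a law with support $S$ satisfies (H2). The next statement extends Kifer's example.

\begin{proposition}\label{jump}
Let $\mu_0\in P(G)$ have compact support, and suppose $\dim F_{\mu_0}\le\dim E_{\mu_0}$. Then there is an orthogonal matrix $w$ such that
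\[ \limsup_{t\downarrow0}\lambda_{(1-t)\mu_0+t\delta_w}<\lambda_{\mu_0}. \]
\end{proposition}

\begin{corollary}\label{cor}
Let $\mu_0\in P(G)$ have compact support and a simple top exponent. Suppose that $E=E_{\mu_0}$ and $F=F_{\mu_0}$ satisfy $E\cap F=0$ or $E+F=\R^d$. The following are equivalent:
\begin{enumerate}
\item $\dim F>\dim E$;
\item the conclusions of Theorem \ref{thmA} hold for every compact $S\supset\operatorname{supp}\mu_0$;
\item for every such $S$, the map $\mu\mapsto\lambda_\mu$ on $P(S)$ is continuous at $\mu_0$ in total variation.
\end{enumerate}
If $\mu_0$ is completely reducible, the assumption on $E$ and $F$ is automatic, $F$ is the irreducible summand carrying the top exponent, and (1) reads $\dim F>d/2$.
\end{corollary}

For example, consider the matrices $\operatorname{diag}(B,1)\in GL(3,\R)$, where $B\in GL(2,\R)$ has a compactly supported, strongly irreducible and proximal law. If the top exponent of $B$ is positive, we obtain analyticity, although neither the law nor its transpose is quasi-irreducible. If it is negative, the exponent jumps. We do not decide the case where $\dim F>\dim E$ but (H1) and (H2) fail. That case requires both $E\cap F\ne0$ and $E+F\neq\R^d$.

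We turn to unbounded supports. For an integer $k\ge1$ and for $s>0$, let $M_k$ and $M^{(s)}$ be the Banach spaces of complex measures on $G$ with the norms $\int\ell^k\,d|\mu|$ and $\int e^{s\ell}\,d|\mu|$ respectively.

\begin{theorem}\label{thmB}
Let $\mu_0\in P(G)$ be strongly irreducible and proximal. There are $t_0>0$, an open ball $U\subset M(G)$ centred at $\mu_0$, and analytic maps $\mu\mapsto\nu_\mu\in(\Ca)^*$ and $\mu\mapsto\Lambda_\mu(it)$, $t\in(-t_0,t_0)$, on $U$ with the following properties.
\begin{enumerate}
\item For $\mu\in U\cap P(G)$, $\nu_\mu$ is the unique stationary probability measure. For every unit vector $v$ and $q=it$,
\begin{equation}\label{limit}
\Lambda_\mu(q)=\lim_{n\to\infty}\frac1n\ln\Ex_\mu\|A^nv\|^q,
\end{equation}
where the logarithm is continuous in $q$ and vanishes at $0$.
\item For $k\ge1$ and $\mu\in U\cap M_k$, the function $t\mapsto\Lambda_\mu(it)$ is $C^k$, and
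\[ \mu\mapsto\Lambda^{(k)}_\mu(0):=(-i\partial_t)^k\Lambda_\mu(it)\big|_{t=0} \]
is analytic on the open subset $U\cap M_k$ of $M_k$. For probability measures in this set, the $k$-th cumulant of $\ln\|A^nv\|$ is $n\Lambda_\mu^{(k)}(0)+O(1)$. Moreover $\Lambda_\mu^{(k)}(0)$ equals $\lambda_\mu$ for $k=1$ and $\sigma_\mu^2$ for $k=2$.
\item If $\mu_0\in M^{(s)}$, then $\Lambda_\mu(q)$ extends analytically to a neighbourhood of $(0,\mu_0)$ in $\C\times M^{(s)}$, and \eqref{limit} holds there for probability measures.
\end{enumerate}
\end{theorem}

The weight $\ell^k$ cannot be replaced by one of smaller order (Example \ref{exweight}).

As in \cite{CGLR}, we apply analytic perturbation theory to the twisted Koopman operator. The main task is to find a space on which this operator has a spectral gap and on which all the perturbing matrices act with uniformly bounded norm. The usual H\"older spaces do not serve: in Theorem \ref{thmA} there may be several stationary measures, and in Theorem \ref{thmB} the matrices are unbounded. After the preliminaries of Section \ref{secpre}, we prove in Section \ref{seccon} that contraction survives the insertion of deterministic matrices into a random product. Section \ref{secop} turns these estimates into a norm. The theorems are proved in Section \ref{secproof}, and sharpness is treated in Section \ref{secsharp}.

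\section{Preliminaries}\label{secpre}

We use the following known results.

\begin{theorem}\label{known}
\begin{enumerate}
\item \cite{FK,He} Let $\mu$ have compact support. If $V$ is invariant, then $\lambda_\mu$ is the larger of the top exponents on $V$ and $\R^d/V$. If $\mu$ is quasi-irreducible, then $\frac1n\ln\|A^nx\|\to\lambda_\mu$ almost surely for each $x\neq0$.
\item \cite{AG} Let $\mu$ have compact support and a simple top exponent. There is a unique stationary probability measure giving no mass to the lines in $E_\mu$. The direction of $A^nx$ converges to it in law for each $x\notin E_\mu$.
\item \cite[Theorem III.3.1]{BL} Let $\mu\in P(G)$ be strongly irreducible and proximal. There is a random unit vector $Z$ such that almost surely all limit points of $A_1\cdots A_n/\|A_1\cdots A_n\|$ have image $\R Z$. Moreover $\Prob(\langle y,Z\rangle=0)=0$ for each $y\ne0$.
\end{enumerate}
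\end{theorem}

The convergence in (1) also holds in $L^1$, uniformly over unit vectors. Indeed, by Birkhoff's theorem every stationary $\nu$ satisfies $\iint\chi_g\,d\nu\,d\mu=\lambda_\mu$. Limits of Ces\`aro averages of the projective chain are stationary, even when the starting points vary. Hence $\frac1n\Ex\ln\|A^nx\|\to\lambda_\mu$ uniformly, and it remains to use $\|A^nx\|\le\|A^n\|$.

Part (1) also shows that $F_\mu\not\subset E_\mu$. It shows further that the action on $\R^d/E_\mu$ and the transposed action on $\R^d/F_\mu^\perp$ are quasi-irreducible with top exponent $\lambda_\mu$.

For nonzero matrices of compatible sizes, and for square $g\ne0$, put
\[ \al(h,h')=\frac{\|hh'\|}{\|h\|\|h'\|},\qquad\gamma(g)=\frac{\tilde\sigma_2(g)}{\|g\|}=\frac{\|\wedge^2g\|}{\|g\|^2}. \]
Estimates of the following kind underlie the avalanche principle \cite{GS,DK} and the alignment calculus of \cite{Pe}.

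\begin{lemma}\label{three}
For a nonzero square matrix $g$ and any $h,h'$ of compatible sizes,
\begin{equation}\label{3M}
\Big|\,\|hgh'\|-\frac{\|hg\|\|gh'\|}{\|g\|}\Big|\le3\tilde\sigma_2(g)\|h\|\|h'\|.
\end{equation}
For $g,g'\in G$ and $h\neq0$, we have $\gamma(gg')\le\gamma(g)\gamma(g')/\al(g,g')^2$ and
\begin{equation}\label{stab}
|\al(h,gg')-\al(h,g)|\le\frac{3\gamma(g)}{\al(g,g')},\qquad
|\al(g'g,h)-\al(g,h)|\le\frac{3\gamma(g)}{\al(g',g)}.
\end{equation}
\end{lemma}

\begin{proof}
Normalise $g,h,h'$ to have norm one. Write $g=uv^T+Q$ with unit vectors $u,v$ and $\|Q\|=\tilde\sigma_2(g)$. Put $a=\|hu\|$ and $b=\|v^Th'\|$. The numbers $\|hgh'\|$, $\|hg\|$, $\|gh'\|$ are within $\tilde\sigma_2(g)$ of $ab$, $a$, $b$, and all lie in $[0,1]$. This gives \eqref{3M}, and \eqref{stab} follows by division. The bound on $\gamma(gg')$ is submultiplicativity of $\|\wedge^2\cdot\|$.
\end{proof}

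We shall often use the following \emph{product bound}. Let $s_1,\dots,s_n$ be independent and let $I$ be a fixed set of indices. Suppose that for $j\in I$ the event $B_j$ is determined by $s_1,\dots,s_j$ and has conditional probability at most $\tau$ given $s_1,\dots,s_{j-1}$. Then $\Prob(\bigcap_{j\in I}B_j)\le\tau^{|I|}$. The same holds with the order of the indices reversed.

The last tool is standard perturbation theory; see \cite[Chapter VII]{Ka} and \cite[Proposition 5.1]{CGLR}.

\begin{lemma}\label{pert}
Let $\cB$ be a complex Banach space, $\mathbf 1\in\cB$ a unit vector, and $T_0\in\mathcal L(\cB)$ an operator fixing $\mathbf 1$ whose spectral radius on $\cB/\C\mathbf 1$ is less than $1$. On some open ball $\mathcal W$ centred at $T_0$ there are an analytic function $l$, with $|l-1|<\frac12$, and an analytic family $\Pi$ of rank-one projections such that
\[ l(T)^{-n}T^n\to\Pi(T)\quad\text{in norm, uniformly on }\mathcal W. \]
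If $T\in\mathcal W$ fixes $\mathbf 1$, then $l(T)=1$ and $\Pi(T)\mathbf 1=\mathbf 1$. If $\xi\in\cB^*$ and $\|\xi\|=\xi(\mathbf 1)=1$, then for all large $n$
\begin{equation}\label{Hn}
\xi(T^n\mathbf 1)=\exp\big(n\ln l(T)+H_n(T)\big),
\end{equation}
where $H_n$ is analytic on $\mathcal W$ and $|H_n|\le1$.
\end{lemma}

\begin{proof}
The eigenvalue $1$ of $T_0$ is algebraically simple, and the rest of the spectrum lies in a disc $\{|z|<r\}$ with $r<1$. For $T$ near $T_0$, let $\Pi(T)$ be the Riesz projection for a small circle around $1$, and let $l(T)$ be the corresponding eigenvalue. Both are analytic. Integrating $z^n(z-T)^{-1}$ over $|z|=r$ gives $\|T^n-l(T)^n\Pi(T)\|\le Cr^n$. Shrink $\mathcal W$ so that $|l-1|<(1-r)/2$ and $\|\Pi(T)\mathbf 1-\mathbf 1\|\le\frac14$. This gives the convergence. If $T\mathbf 1=\mathbf 1$, then $l(T)^{-n}$ has a nonzero limit, so $l(T)=1$. Finally, $|l(T)^{-n}\xi(T^n\mathbf 1)-1|\le\frac12$ for large $n$, and we take the principal logarithm.
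\end{proof}

\section{Contraction of Products with Inserted Matrices}\label{seccon}

Let $S\subset G$ be closed and $\rho\in P(S)$. A \emph{pattern} $\omega$ is a finite, possibly empty, word in the alphabet $S\cup\{*\}$. Let $n(\omega)$ be its number of stars and $k(\omega)$ its number of other letters. The random matrix $X_\omega$ is obtained by replacing the stars with independent samples of $\rho$ and multiplying the letters.

\subsection{Reducible laws}
In this subsection $S$ and $\mu_0$ satisfy the hypotheses of Theorem \ref{thmA}, and $\rho=\mu_0$. Our goal, Corollary \ref{conA}, is unchanged when all matrices are multiplied by one scalar. We therefore assume $\lambda_1(\mu_0)=0$, so that $\lambda_2=\lambda_2(\mu_0)<0$. The lower bound on the norm in the next proposition is the only place where (H1) or (H2) is used.

\begin{proposition}\label{LD}
For every $\varepsilon>0$ there are $c,C>0$ with the following property. If $N\geq1$, $n(\omega)\le N$ and $k(\omega)\le cN$, then with probability at least $1-Ce^{-cN}$,
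\[ \big|\ln\|X_\omega\|\big|\le\varepsilon N,\qquad\ln\|\wedge^2X_\omega\|\le\lambda_2n(\omega)+\varepsilon N. \]
\end{proposition}

\begin{proof}
The conclusion is invariant under transposition, and so is the number $\dim F-\dim(E\cap F)$. We may thus assume either that this number exceeds $\dim E$, or that $S$ preserves $E$. Let $\pi$ and $\pi_F$ be the orthogonal projections onto $E^\perp$ and $F$.

\emph{Step 1: a test vector.} There is $c_0>0$ such that, for every product $h$ of matrices in $S$, some unit vector $y=y(h)$ satisfies
\begin{equation}\label{test}
y\perp E,\qquad y\perp h^{-1}E,\qquad\|\pi_Fy\|\ge c_0.
\end{equation}
To see this, note that $\pi F$ is a nonzero subspace of dimension $\dim F-\dim(E\cap F)$. The map $\pi_F$ is injective on it, since $\langle\pi f,f\rangle=\|\pi f\|^2$ for $f\in F$. So all unit vectors of $\pi F$ satisfy the first and third conditions for a suitable $c_0$. One of them is orthogonal to $h^{-1}E$, either by counting dimensions or because $h^{-1}E=E$. The conditions \eqref{test} are closed, so $y(h)$ can be chosen measurably. Since $y^Th^{-1}$ vanishes on $E$, we have $y^T=y^Th^{-1}\pi h$. Hence, for every matrix $B$,
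\begin{equation}\label{bridge}
\|\pi hB\|\ge\|h^{-1}\|^{-1}\|y(h)^TB\|.
\end{equation}

\emph{Step 2: one block.} It suffices to prove the proposition with $6\varepsilon$ in place of $\varepsilon$, for $4\varepsilon<|\lambda_2|$. Put $\eta=\max_S\ell$ and choose $\tau>0$ with $\tau^{\varepsilon/(2\eta)}\le1/6$. Let $s$ have law $\mu_0^{*m}$. For $y$ as in \eqref{test}, say that $s$ passes the \emph{left test} for $y$ if
\[ \|y^Ts\|\ge e^{-\varepsilon m},\qquad\|s\|\le e^{\varepsilon m},\qquad\tilde\sigma_2(s)\le e^{-4\varepsilon m}. \]
For $R\in G$, say that $s$ passes the \emph{right test} for $R$ if
\[ \|\pi sR\|\ge e^{-\varepsilon m}\|\pi R\|. \]
Apply the uniform form of Theorem \ref{known}(1) to the transposed action on $\R^d/F^\perp$ and to the action on $\R^d/E$. For large $m$, each test fails with probability at most $\tau$, uniformly in $y$ and $R$. Fix such an $m$, large enough that also $e^{\varepsilon m}\ge4$, $\Ex\ln\|s\|\le\varepsilon m$ and $\Ex\ln\|\wedge^2s\|\le(\lambda_2+\varepsilon)m$.

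Since $s$ preserves $E$ and $y\perp E$, we have $y^TsR=y^T(\pi s)(\pi R)$. If both tests are passed, \eqref{3M} with $g=\pi s$ gives
\begin{equation}\label{block}
\|y^TsR\|\ge(e^{-3\varepsilon m}-3e^{-4\varepsilon m})\|\pi R\|\ge e^{-4\varepsilon m}\|\pi R\|.
\end{equation}

\emph{Step 3: upper bounds.} Cut each maximal run of stars in $\omega$ into blocks of length $m$ and a remainder of length less than $m$. Condition on the matrices in the remainders. Then
\[ X_\omega=w_ps_pw_{p-1}\cdots w_1s_1w_0,\qquad p\le N/m, \]
where the $s_j$ are independent with law $\mu_0^{*m}$. The $w_j$ are fixed products of matrices in $S$, of total length $r\le k(\omega)+m(k(\omega)+1)$. For $c$ small and $N$ large, $\eta r\le\varepsilon N$. Bounded values of $N$ are absorbed in $C$. By submultiplicativity and Hoeffding's inequality, outside an event of probability exponentially small in $N$,
\[ \ln\|X_\omega\|\le3\varepsilon N,\qquad\ln\|\wedge^2X_\omega\|\le\lambda_2pm+4\varepsilon N\le\lambda_2n(\omega)+5\varepsilon N. \]
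The last inequality uses $n(\omega)-pm\le r$ and $|\lambda_2|\le\eta$.

\emph{Step 4: the lower bound.} For $1\le j<l\le p+1$ write
\[ R_j=w_{j-1}s_{j-1}\cdots s_1w_0,\qquad h_{lj}=w_{l-1}s_{l-1}\cdots s_{j+1}w_j, \]
and $R_{p+1}=X_\omega$. Thus $R_l=h_{lj}s_jR_j$. Declare $p+1$ \emph{kept}, and examine $j=p,p-1,\dots,1$ in turn. If $l$ is the most recently kept index, keep $j$ when $s_j$ passes the left test for $y(h_{lj})$ and the right test for $R_j$. In that case \eqref{bridge} and \eqref{block} give
\[ \|\pi R_l\|\ge\|h_{lj}^{-1}\|^{-1}e^{-4\varepsilon m}\|\pi R_j\|. \]
For the smallest kept index $l$ we use $\|\pi R_l\|\ge\|R_l^{-1}\|^{-1}$. Let $b$ be the number of rejected indices. The matrices whose inverses appear in these inequalities have total length $r+mb$. Multiplying the inequalities, we obtain
\[ \ln\|X_\omega\|\ge-4\varepsilon N-\eta(r+mb). \]

Label each $j\le p$ as kept, as rejected by the left test, or as rejected by the right test only. There are $3^p$ labellings, and a labelling determines the index $l$ used for each $j$. For a fixed labelling, the left test at $j$ involves only the $s_i$ with $i\ge j$, and the right test only those with $i\le j$. One of the two types of rejection occurs at least $b/2$ times. By the product bound, the labelling has probability at most $\tau^{b/2}$. Therefore
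\[ \Prob(\eta mb>\varepsilon N)\le3^{N/m}\tau^{\varepsilon N/(2\eta m)}\le2^{-N/m}. \]
Outside this event $\ln\|X_\omega\|\ge-6\varepsilon N$. Decreasing $c$ finishes the proof.
\end{proof}

\begin{corollary}\label{conA}
There are $\theta\in(0,1)$ and $C,K\ge1$ with the following property. Let $\omega,\omega'$ be patterns, and let $X,Y,z,z'$ be independent, with $X\sim X_\omega$, $Y\sim X_{\omega'}$, and $z,z'$ uniform unit vectors. Then
\[ \big\|\dist(XYz',Xz)^\alpha\big\|_{L^2}\le C\,\theta^{2n(\omega)-n(\omega')}K^{k(\omega)+k(\omega')}. \]
\end{corollary}

\begin{proof}
Write $n=n(\omega)$, $k=k(\omega)+k(\omega')$ and $\varepsilon=|\lambda_2|/36$. We may assume $n\geq1$. Suppose first that $n(\omega')\le2n$ and $k\le cn$. Apply Proposition \ref{LD} with $N=3n$ to $X$, $Y$ and $XY$. We also have $\Prob(\|gz\|\le u\|g\|)\le Cu$ for all $g\in G$ and $u>0$. So, outside an event of probability exponentially small in $n$,
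\[ \dist(XYz',Xz)\le\frac{\|\wedge^2X\|\,\|Y\|}{\|XYz'\|\,\|Xz\|}\le e^{\lambda_2n+6\varepsilon N}=e^{\lambda_2n/2}. \]
After decreasing $c$, the $L^2$ norm in the statement is at most $Ce^{-cn/2}$. Take $\theta=e^{-c/4}$ and $K=e$. If $n(\omega')>2n$ or $k>cn$, the claimed bound is at least $1$ and holds trivially.
\end{proof}

\subsection{Strongly irreducible and proximal laws}
Now let $S=G$ and let $\mu_0$ be as in Theorem \ref{thmB}. We take for $\rho$ a Schottky measure in the spirit of \cite{Go,Pe}.

\begin{lemma}\label{schottky}
Let $\tau=2^{-32}$. There are $\delta\in(0,1)$, $m\ge1$ and $\rho\in P(G)$ such that $\rho\le2\mu_0^{*m}$, $\gamma(s)\le\kappa:=\delta^4/100$ for $\rho$-almost every $s$, and
\[ \rho\{s:\al(h,s)<\delta\}\le\tau,\qquad\rho\{s:\al(s,h)<\delta\}\le\tau \]
for all nonzero matrices $h$ of compatible size.
\end{lemma}

\begin{proof}
Let $B_n=A_1\cdots A_n$. By Theorem \ref{known}(3), almost surely $\gamma(B_n)\to0$ and $\al(y^T,B_n)\to|\langle y,Z\rangle|$ uniformly over unit vectors $y$. By compactness of the sphere, for small $\delta$ we have $\Prob(|\langle y,Z\rangle|\le2\delta)\le\tau/4$ for all such $y$. If $y$ is a top right singular vector of $h$, then $\al(h,s)\ge\al(y^T,s)$. Hence $\mu_0^{*m}\{\al(h,s)<\delta\}\le\tau/2$ for all $h$, once $m$ is large. The transposed law is also strongly irreducible and proximal, which gives the same bound for $\al(s,h)$. For large $m$ the event $\{\gamma\le\kappa\}$ has $\mu_0^{*m}$-measure at least $1/2$. Let $\rho$ be $\mu_0^{*m}$ conditioned on it.
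\end{proof}

The next estimate is a version of P\'eneau's contraction theorem \cite[Theorem 1.7]{Pe} that is uniform in the inserted matrices and also controls the cocycle.

\begin{proposition}\label{conB}
There is $C>0$ such that for every pattern $\omega$ with $n$ stars, every $g\in G$ and all $x,y\in\mathbf P$, with probability at least $1-6\cdot2^{-n}$,
\[ \dist(X_\omega x,X_\omega y)+|\chi_g(X_\omega x)-\chi_g(X_\omega y)|\le C2^{-n}. \]
\end{proposition}

\begin{proof}
Assume $n\ge1$ and represent $x,y$ by unit vectors. Write $X=X_\omega=w_0s_1w_1\cdots s_nw_n$, with fixed $w_j\in G$ and independent $s_j\sim\rho$. Let $L_j$ and $R_j$ be the products to the left and to the right of $s_j$. For $j<l$, let $M_{jl}$ be the product strictly between $s_j$ and $s_l$.

\emph{Step 1: selecting indices.} Start with an empty stack and treat $l=1,\dots,n$ in turn. While the stack has a top element $j$ with $\al(s_j,M_{jl})<\delta$, \emph{remove} $j$. If the stack then has a top element $j$ with $\al(s_jM_{jl},s_l)<\delta$, \emph{discard} $l$. Otherwise \emph{push} $l$. Consecutive elements $j<l$ of the final stack satisfy
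\begin{equation}\label{chain}
\al(s_j,M_{jl})\ge\delta,\qquad\al(s_jM_{jl},s_l)\ge\delta.
\end{equation}

The sequence of moves consists of $n$ pushes or discards and at most $n$ removals. There are at most $\binom{2n}n2^n\le8^n$ such sequences, and each determines the pair $(j,l)$ in every test. For a fixed sequence, the removal of $j$ is a condition on the $s_i$ with $i\ge j$, and the discarding of $l$ is a condition on the $s_i$ with $i\le l$. By the product bound, the probability of at least $n/8$ removals is at most $8^n\tau^{n/8}=2^{-n}$. The same holds for discards.

Consider also the four conditions
\begin{equation}\label{ends}
\al(L_j,s_j)\ge\delta,\quad\al(gL_j,s_j)\ge\delta,\quad\al(s_j,R_jx)\ge\delta,\quad\al(s_j,R_jy)\ge\delta.
\end{equation}
Each fails for at least $n/16$ indices with probability at most $2^n\tau^{n/16}=2^{-n}$. So, with probability at least $1-6\cdot2^{-n}$, more than $n/2$ elements of the final stack satisfy \eqref{ends}. We work on this event. List the final stack from the first to the last of these elements as $j_1<\dots<j_p$. Then $p>n/2$.

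\emph{Step 2: the middle product.} Put $b_i=s_{j_i}M_{j_ij_{i+1}}$, $Y_p=s_{j_p}$ and $Y_i=b_iY_{i+1}$. By \eqref{chain} and Lemma \ref{three}, $\gamma(b_i)\le\kappa/\delta^2$. We claim that
\[ |\al(h,Y_i)-\al(h,s_{j_i})|\le\delta/2\qquad\text{for all }h\ne0. \]
This is clear for $i=p$. If it holds for $i+1$, then $\al(b_i,Y_{i+1})\ge\delta/2$ by \eqref{chain}. Two applications of \eqref{stab} bound the difference at $i$ by $6\kappa/\delta^3+3\kappa/\delta\le\delta/2$, proving the claim.

It follows that $\gamma(Y_i)\le4\kappa\delta^{-4}\gamma(Y_{i+1})\le\gamma(Y_{i+1})/4$. Hence $Y=Y_1$ satisfies $\gamma(Y)\le4^{1-p}\kappa$. The second inequality of \eqref{stab} gives
\[ |\al(Y,h)-\al(s_{j_p},h)|\le\sum_{i=2}^p\frac{6\gamma(Y_i)}\delta\le\frac{8\kappa}\delta\le\frac\delta2. \]

\emph{Step 3: conclusion.} We have $X=LYR$ with $L=L_{j_1}$ and $R=R_{j_p}$. Let $h\in\{L,gL\}$ and $h'\in\{Rx,Ry\}$. By \eqref{ends} and Step 2, $\al(h,Y)$ and $\al(Y,h')$ are at least $\delta/2$. So \eqref{3M} gives
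\[ \|hYh'\|=\frac{\|hY\|\|Yh'\|}{\|Y\|}(1+r_{h,h'}),\qquad|r_{h,h'}|\le\frac{12\gamma(Y)}{\delta^2}\le\frac12. \]
The main terms cancel in
\[ \chi_g(Xx)-\chi_g(Xy)=\ln\frac{\|gLYRx\|\,\|LYRy\|}{\|LYRx\|\,\|gLYRy\|}, \]
which is therefore at most $96\gamma(Y)/\delta^2$ in absolute value. Also $\|Xx\|\ge\frac{\delta^2}8\|L\|\|Y\|\|Rx\|$, and likewise for $y$. This gives $\dist(Xx,Xy)\le64\gamma(Y)/\delta^4$. Since $\gamma(Y)\le4\kappa2^{-n}$, the proof is complete.
\end{proof}

\section{Analyticity of the Twisted Koopman Operator}\label{secop}

The twisted Koopman operator is
\[ \cP_{q,\mu}f(x)=\int_Se^{q\chi_g(x)}f(gx)\,d\mu(g). \]
One construction of a Banach space serves both theorems. It depends on $S$, $\rho$, a probability measure $\m$ on $\mathbf P$, and constants $\theta\in(0,1)$ and $K\ge1$, chosen as follows.
\begin{itemize}
\item \emph{Case A} (Theorem \ref{thmA}): $S$ is compact, $\rho=\mu_0$, $\m$ is uniform, and $\theta,K$ come from Corollary \ref{conA}.
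\item \emph{Case B} (Theorem \ref{thmB}): $S=G$, $\rho$ comes from Lemma \ref{schottky}, $\m$ is a Dirac mass, $\theta=2^{-\alpha/4}$ and $K=1$.
\end{itemize}

Given patterns $\omega,\omega'$, let $X\sim X_\omega$, $Y\sim X_{\omega'}$ and $z,z'\sim\m$ be independent. Write $\Ex'$ for the expectation over $(X,z)$ only. Define the weights
\[ u(\omega)=\theta^{-n(\omega)}K^{k(\omega)},\qquad v(\omega)=\theta^{n(\omega)}K^{2k(\omega)}. \]
For an $\m$-integrable Borel function $f:\mathbf P\to\C$, set
\[ [f]=\sup_{\omega,\omega'}\frac{\big\|\,\Ex'|f(XYz')-f(Xz)|\,\big\|_{L^2}}{v(\omega)u(\omega')},\qquad\|f\|_\cB=|\m(f)|+[f]. \]
Let $\cB$ be the space of functions of finite norm, modulo those of norm zero. Taking $\omega$ empty and using $u\ge1$, we obtain
\begin{equation}\label{weak}
\|f(Yz')\|_{L^2}\le u(\omega')\|f\|_\cB.
\end{equation}
In Case B, one-letter patterns show that $\sup|f|\le\|f\|_\cB$.

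If $\sum\|f_j\|_\cB<\infty$, then by \eqref{weak} the series $\sum f_j$ converges absolutely almost everywhere for the law of each $X_\omega z$. Minkowski's inequality shows that it converges in $\cB$. So $\cB$ is a Banach space. In the same way, if $f_g(x)$ is jointly Borel and $\|f_g\|_\cB\le a(g)$ with $a$ integrable, then
\begin{equation}\label{mink}
\Big\|\int f_g\,d\mu(g)\Big\|_\cB\le\int a\,d|\mu|.
\end{equation}

\begin{lemma}\label{gap}
For $g\in S$, we have $\|f\circ g\|_\cB\le2K^2\|f\|_\cB$. The operator $\cP_{0,\mu_0}$ fixes $\mathbf 1$ and has spectral radius less than $1$ on $\cB/\C\mathbf 1$.
\end{lemma}

\begin{proof}
Adding the letter $g$ at the left end of $\omega$ multiplies $v(\omega)$ by $K^2$. Hence $[f\circ g]\le K^2[f]$. By \eqref{weak}, $|\m(f\circ g)|\le K\|f\|_\cB$. This proves the first statement.

Adding a star instead multiplies $v(\omega)$ by $\theta$, so $[\cP_{0,\rho}f]\le\theta[f]$. Since $[\,\cdot\,]$ is the quotient norm on $\cB/\C\mathbf 1$, this settles Case A. In Case B, write $\mu_0^{*m}=\frac12\rho+\frac12\rho'$ with $\rho'\in P(G)$. As $K=1$, we get $[\cP_{0,\mu_0}^mf]\le\frac{1+\theta}2[f]$.
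\end{proof}

\begin{lemma}\label{mult}
There is $C>0$ such that $\|\varphi f\|_\cB\le C\|\varphi\|_{\Ca}\|f\|_\cB$ for all $\varphi\in\Ca$. In particular, $\Ca$ maps continuously into $\cB$. In Case B we also have, for all $g\in G$ and $\Psi\in C^1[-\ell(g),\ell(g)]$,
\begin{equation}\label{multB}
\|(\Psi\circ\chi_g)f\|_\cB\le C\|\Psi\|_{C^1[-\ell(g),\ell(g)]}\|f\|_\cB.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a Borel function $\varphi$ satisfies $\sup|\varphi|\le D$ and, for all $\omega,\omega'$,
\begin{equation}\label{phi}
\|\varphi(XYz')-\varphi(Xz)\|_{L^2}\le D\,\theta^{2n(\omega)}K^{k(\omega)}u(\omega').
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{weak},
\begin{align*}
\Ex'|(\varphi f)(XYz')-(\varphi f)(Xz)|&\le D\,\Ex'|f(XYz')-f(Xz)|\\
&\quad+\big(\Ex'|\varphi(XYz')-\varphi(Xz)|^2\big)^{1/2}u(\omega)\|f\|_\cB.
\end{align*}
Take $L^2$ norms and use $\theta^{2n(\omega)}K^{k(\omega)}u(\omega)=v(\omega)$. This gives $[\varphi f]\le2D\|f\|_\cB$. Also $|\m(\varphi f)|\le D\|f\|_\cB$ by \eqref{weak}. So $\|\varphi f\|_\cB\le3D\|f\|_\cB$.

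For $\varphi\in\Ca$, \eqref{phi} holds with $D=C\|\varphi\|_{\Ca}$. This follows from Corollary \ref{conA} in Case A, and from Proposition \ref{conB}, conditionally on $Y$, in Case B. For $\varphi=\Psi\circ\chi_g$, Proposition \ref{conB} bounds the left side of \eqref{phi} by $C\|\Psi\|_{C^1}2^{-n(\omega)/2}$, and $2^{-1/2}\le\theta^2$.
\end{proof}

\begin{proposition}\label{operator}
In Case A, the map $(q,\mu)\mapsto\cP_{q,\mu}\in\mathcal L(\cB)$ is analytic on $\C\times M(S)$. In Case B the following hold.
\begin{enumerate}
\item For $t\in[-1,1]$ and $\mu\in M(G)$, we have $\|\cP_{it,\mu}\|\le C\|\mu\|_{TV}$, and $t\mapsto\cP_{it,\mu}$ is continuous in operator norm.
\item For $\mu\in M_k$ this map is $C^k$. Its derivatives up to order $k$ are bounded linear functions of $\mu\in M_k$.
\item The map $(q,\mu)\mapsto\cP_{q,\mu}$ is analytic on $\{|q|<s\}\times M^{(s)}$.
\end{enumerate}
\end{proposition}

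\begin{proof}
Write $\cP_{q,\mu}=\sum_{j\ge0}q^jT_j(\mu)/j!$, where $T_j(\mu)f=\int\chi_g^j\,(f\circ g)\,d\mu(g)$ is linear in $\mu$. In Case A the functions $\chi_g$, $g\in S$, are bounded in the Banach algebra $\Ca$. Lemmas \ref{gap} and \ref{mult} and \eqref{mink} give $\|T_j(\mu)\|\le C^{j+1}\|\mu\|_{TV}$, which proves analyticity. In Case B, \eqref{multB} gives
\[ \|T_j(\mu)\|\le C\int(\ell^j+j\ell^{j-1})\,d|\mu|\le C(1+s)\,j!\,s^{-j}\int e^{s\ell}\,d|\mu|, \]
which proves (3).

For fixed $g$, the curve $t\mapsto(r\mapsto e^{itr})$ is smooth in $C^1[-\ell(g),\ell(g)]$. For $|t|\le1$ and $j\ge0$, its $j$-th derivative $r\mapsto(ir)^je^{itr}$ has norm at most $C_j\ell(g)^j$. By \eqref{multB}, \eqref{mink} and dominated convergence, $t\mapsto\cP_{it,\mu}$ is $C^j$ in operator norm whenever $\int\ell^jd|\mu|<\infty$, and
\[ \|\partial_t^j\cP_{it,\mu}\|\le C_j'\int\ell^j\,d|\mu|. \]
The case $j=0$ is (1), and the cases $j\le k$ give (2).
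\end{proof}

\section{Proofs of Theorems \ref{thmA} and \ref{thmB}}\label{secproof}

By Lemma \ref{gap}, we may apply Lemma \ref{pert} to $T_0=\cP_{0,\mu_0}$. In both cases define
\[ \Lambda_\mu(q)=\ln l(\cP_{q,\mu}),\qquad\nu_\mu(f)=\m\big(\Pi(\cP_{0,\mu})f\big)\quad(f\in\Ca), \]
whenever the operators lie in $\mathcal W$. We first identify these objects for a probability measure $\mu$ with $\cP_{0,\mu}\in\mathcal W$.

Let $\xi$ be the uniform measure on $\mathbf P$ in Case A, and any probability measure on $\mathbf P$ in Case B. It defines a functional of norm one on $\cB$. Let $z$ be a unit vector with direction of law $\xi$, independent of the matrices. By \eqref{Hn},
\begin{equation}\label{mgf}
\Ex_\mu\|A^nz\|^q=\xi(\cP_{q,\mu}^n\mathbf 1)=\exp\big(n\Lambda_\mu(q)+H_n(\cP_{q,\mu})\big),
\end{equation}
and the exponent vanishes at $q=0$. By Cauchy's estimates, each derivative of $H_n$ at $\cP_{0,\mu}$ is bounded uniformly in $n$. Suppose $\int\ell^kd\mu<\infty$. Differentiating the exponent $k$ times along $q=it$ shows that the $k$-th cumulant of $\ln\|A^nz\|$ is
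\begin{equation}\label{cum}
n\Lambda_\mu^{(k)}(0)+O(1).
\end{equation}

Now take $z$ uniform. If $y$ is a top right singular vector of $g$, then
\begin{equation}\label{unif}
|\langle y,z\rangle|\,\|g\|\le\|gz\|\le\|g\|,\qquad\Ex|\langle y,z\rangle|^{-1/2}<\infty.
\end{equation}
Hence $\ln\|A^nz\|-\ln\|A^n\|$ is bounded in $L^2$. Together with \eqref{cum}, this gives $\Lambda'_\mu(0)=\lambda_\mu$ under a first moment, and $\Lambda_\mu''(0)=\sigma_\mu^2$ under a second moment.

Finally, $\m(\cP_{0,\mu}^nf)\to\nu_\mu(f)$ for $f\in\Ca$. So $\nu_\mu$ is the weak limit of $\mu^{*n}*\m$, and is a stationary probability measure.

\begin{proof}[Proof of Theorem \ref{thmA}]
By Proposition \ref{operator}, there are neighbourhoods $U$ and $U_q\subset\{|q|<1/2\}$ such that $\cP_{q,\mu}\in\mathcal W$ on $U_q\times U$. The maps $\Lambda$ and $\nu$ are compositions of analytic maps. Statement (2) was proved above.

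For real $q$, the number $l(\cP_{q,\mu})$ is the limit of the ratios of consecutive terms of the positive sequence \eqref{mgf}. So $\Lambda_\mu(q)$ is real. By \eqref{unif}, the ratio $\Ex_\mu\|A^nz\|^q/\Ex_\mu\|A^n\|^q$ is bounded above and below by positive constants. This proves (1).

On $P(S)$, the sum $\lambda_1+\lambda_2=\inf_n\frac1n\Ex_\mu\ln\|\wedge^2A^n\|$ is upper semicontinuous. By (2), $\lambda_1$ is continuous near $\mu_0$. After shrinking $U$, the top exponent is therefore simple on $U\cap P(S)$. Since $\m$ gives no mass to the lines in $E_\mu$, Theorem \ref{known}(2) gives (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
By Proposition \ref{operator}(1),
\[ \|\cP_{it,\mu}-\cP_{0,\mu_0}\|\le C\|\mu-\mu_0\|_{TV}+\|\cP_{it,\mu_0}-\cP_{0,\mu_0}\|, \]
and the last term tends to $0$ with $t$. Choose $U$ and $t_0$ so that $\cP_{it,\mu}\in\mathcal W$ for $\mu\in U$ and $|t|<t_0$. Since $\cP_{it,\mu}$ is a bounded linear function of $\mu$, both $\Lambda_\mu(it)$ and $\nu_\mu$ are analytic on $U$. For a probability measure $\mu\in U$, the range of $\Pi(\cP_{0,\mu})$ consists of the constants. So $\cP^n_{0,\mu}f\to\nu_\mu(f)$ uniformly for $f\in\Ca$, and the stationary measure is unique. Formula \eqref{limit} follows from \eqref{mgf} with $\xi=\delta_v$. This proves (1).

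For $\mu\in U\cap M_k$, the chain rule expresses $\partial_t^k\Lambda_\mu(it)$ as a finite sum of terms
\[ D^r(\ln l)(\cP_{it,\mu})\big[\partial_t^{j_1}\cP_{it,\mu},\dots,\partial_t^{j_r}\cP_{it,\mu}\big],\qquad j_1+\dots+j_r=k. \]
By Proposition \ref{operator}(2), each term is continuous in $t$ and analytic in $\mu\in U\cap M_k$. With the identifications above, this proves (2). Statement (3) follows from Proposition \ref{operator}(3) and \eqref{mgf}.
\end{proof}

\section{Sharpness of the Hypotheses}\label{secsharp}

\begin{proof}[Proof of Proposition \ref{jump}]
Write $E,F,\lambda$ for $E_{\mu_0},F_{\mu_0},\lambda_{\mu_0}$, and choose an orthogonal $w$ with $wF\subset E$. Let $\lambda'<\lambda$ be the larger of the top exponents on $E$ and $\R^d/F$. If $A$ and $B$ are products of matrices in the support of $\mu_0$, then splitting $B=\pi_FB+(I-\pi_F)B$ gives
\begin{equation}\label{AwB}
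\|AwB\|\le\|A|_E\|\,\|B\|+\|A\|\,\|B_{\R^d/F}\|.
\end{equation}

Consider a product of $N=3\lfloor1/t\rfloor$ independent factors, each chosen to be $w$ with probability $t$ and sampled from $\mu_0$ otherwise. Condition on the positions where $w$ is chosen. Their number $J$ has mean at most $3$. For $\varepsilon>0$, we have $\Ex_{\mu_0}\ln\|A^n\|\le(\lambda+\varepsilon)n+C_\varepsilon$ for all $n$. So the conditional expectation of the logarithm of the norm is at most $(\lambda+\varepsilon)N+C'_\varepsilon(J+1)$.

With probability tending to $e^{-3}$ as $t\downarrow0$, we have $J=1$ and the position lies in the middle third. On this event, \eqref{AwB} and the $L^1$ convergence in the Furstenberg--Kesten theorem improve the bound to $\lambda N-(\lambda-\lambda')N/3+o(N)$. The top exponent is at most $\frac1N\Ex\ln\|A^N\|$, so
\[ \limsup_{t\downarrow0}\lambda_{(1-t)\mu_0+t\delta_w}\le\lambda-\tfrac13e^{-3}(\lambda-\lambda').\qedhere \]
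\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The left side of (H1) equals $\dim F$ if $E\cap F=0$, and $d-\dim E$ if $E+F=\R^d$. In both cases (1) implies (H1), and hence (2). Clearly (2) implies (3), and (3) implies (1) by Proposition \ref{jump}. In the completely reducible case, simplicity means that exactly one irreducible summand has top exponent $\lambda_{\mu_0}$. This summand is $F$, and the sum of the others is $E$.
\end{proof}

\begin{example}[The weight $\ell^k$ is of optimal order]\label{exweight}
Let $\mu_0$ be strongly irreducible and proximal, with $\ell\le\eta$ on its support. Let $\psi\ge1$ be nondecreasing with $\psi(r)=o(r^k)$. Obtain $\mu$ from $\mu_0$ by independently multiplying each matrix by $e^L$ with probability $p$. Then
\[ \int\psi\circ\ell\,d|\mu-\mu_0|\le2p\,\psi(L+\eta),\qquad\Lambda^{(k)}_\mu(0)-\Lambda_{\mu_0}^{(k)}(0)=L^k\big(p+O(p^2)\big), \]
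because cumulants of independent variables add. Take $p=(L^k\psi(L+\eta))^{-1/2}$ and let $L\to\infty$. The first quantity tends to $0$ and the second to $\infty$. So $\Lambda^{(k)}_\mu(0)$ is not even locally bounded for the norm with weight $\psi\circ\ell$.
\end{example}

In the last two examples $d=2$ and $\mu_t=(1-t)\mu_0+t\mu_1$. Here $\mu_1$ is the law of $DOD$, with $D\in G$ fixed and $O$ a uniform rotation. Each rotation makes the direction uniform and independent of the past. The renewal--reward theorem then gives, for $0<t<1$,
\begin{equation}\label{renew}
\lambda_{\mu_t}=t^2\sum_{n\ge0}(1-t)^na_n,\qquad a_n=\Ex_{\mu_0}\Phi(DA^nD),
\end{equation}
where $\Phi(g)$ is the mean of $\ln\|gz\|$ over the unit circle:
\[ \Phi(g)=\ln\frac{\tilde\sigma_1(g)+\tilde\sigma_2(g)}2=\frac12\ln\big(\operatorname{tr}(g^Tg)+2|\det g|\big)-\ln2. \]

\begin{example}[Quasi-irreducibility does not suffice in Theorem \ref{thmB}]\label{exheavy}
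Let $\zeta\le1$ be a random variable with all polynomial moments finite, $\Ex\zeta>0$, and $\Ex e^{-s\zeta}=\infty$ for all $s>0$. Let $b$ be an independent standard Cauchy variable, and let $\mu_0$ be the law of
\[ \begin{pmatrix}e^\zeta&e^\zeta b\\0&1\end{pmatrix}. \]
This law lies in every $M_k$, and its exponents are $\Ex\zeta$ and $0$. Its only invariant line is the first axis, which carries the top exponent. Take $D=I$.

Put $\beta_n=e^{\zeta_1+\dots+\zeta_n}$. The first row of $A^n$ is $\beta_n(1,Z_n)$, where $Z_n=\sum_{j=1}^nb_j/\beta_{j-1}$. Given the $\zeta_j$, the variable $Z_n$ is Cauchy with scale $\sum_{j=0}^{n-1}\beta_j^{-1}$. A Cauchy variable $Z$ of scale $c$ satisfies $\Ex\ln|y+iZ|=\ln(y+c)$ for $y>0$. Hence
\[ a_n=n\Ex\zeta-\ln2+\Ex\ln V_n,\qquad V_n=1+\sum_{j=0}^n\beta_j^{-1}, \]
and \eqref{renew} becomes
\[ \lambda_{\mu_t}=(1-t)\Ex\zeta+t(1-t)\sum_{n\ge0}e_n(1-t)^n,\qquad e_n=\Ex\ln\Big(1+\frac{e^{-\zeta_{n+1}}}{\beta_nV_n}\Big). \]
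Since $1\le\beta_nV_n\to\infty$, dominated convergence gives $e_n\to0$. Choose $R$ with $\Prob(\sup_nV_n\le R)\ge1/2$. As $\beta_n\le e^n$, we have $e_n\ge\frac{\ln2}2\Prob(\zeta\le-n-\ln R)$. So $\sum e_nz^n$ has radius of convergence $1$, and $z=1$ is a singularity by Pringsheim's theorem. If $\lambda_{\mu_t}$ extended analytically to $t=0$, this singularity would be a simple pole, which is impossible because $e_n\to0$.
\end{example}

\begin{example}[Simplicity and proximality cannot be omitted]
Let $\mu_0$ be the Dirac mass at the rotation by an angle $\vartheta$ that is an irrational multiple of $\pi$. This law is strongly irreducible. Take $D=\operatorname{diag}(2,1/2)$. Then $a_n=\mathrm{const}+\ln|1+re^{2in\vartheta}|$ for some $r\in(0,1)$, so
\[ \sum_{n\ge0}a_nz^n=\sum_{j\in\mathbb Z}\frac{c_j}{1-ze^{2ij\vartheta}}, \]
with summable coefficients and $c_j\ne0$ for $j\ne0$. This function is unbounded near every point $e^{-2ij\vartheta}$ with $j\neq0$, and these points accumulate at $1$. By \eqref{renew}, $\lambda_{\mu_t}$ has no analytic extension to $t=0$.
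\end{example}

\end{document}
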